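\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\Rs}{\mathcal{R}^{*}}
\newcommand{\Rr}{\mathcal{R}_{\mathrm{rand}}}
\newcommand{\Rf}{\mathcal{R}_{\mathrm{fix}}}

\begin{document}
\title{Gaussian Broadcasting with State Masking: A Short Proof for
Random Codes and a Counterexample for Fixed Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the rate-leakage region that Dikshtein and Shamai stated for
the scalar state-dependent Gaussian broadcast channel with private
messages. We give a short proof that this region is exact for random
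codes, in which each receiver shares its own independent random codebook
with the transmitter. We also show that the original statement, which is
made for fixed codes, is false: the stronger receiver can be forced to
learn more about the state than it allows. Fixed codes do attain every
corner point of the region once an explicit term is added to the leakage
at that receiver.
\end{abstract}

\section{Introduction}

This paper concerns a two-user Gaussian broadcast channel (BC) with
additive Gaussian states. The transmitter knows the states in advance. It
must deliver a private message to each receiver while revealing as little
as possible about the states.

Coding with noncausal state information goes back to Gel'fand and Pinsker
\cite{gp}. Costa \cite{costa} showed by dirty paper coding that known
Gaussian interference does not reduce the capacity of a Gaussian channel.
With common randomness this holds for arbitrary interference; see Cohen
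and Lapidoth \cite{cl} and Erez, Shamai and Zamir \cite{esz}. In
\cite{esz}, a dithered lattice makes the input independent of the
interference. Anantharam and Baccelli \cite{ab} used stationary Poisson
processes as codebooks for additive noise. Li and El Gamal \cite{le} and
Li and Anantharam \cite{la} used Poisson processes to select codewords
with an exactly prescribed law, and obtained short proofs of the direct
part of the Gel'fand--Pinsker theorem.

Bergmans \cite{bergmans} proved the converse for the Gaussian BC from the
entropy power inequality (EPI). Steinberg and Shamai \cite{ss} showed
that known additive states leave its capacity region unchanged. State
masking was introduced by Merhav and Shamai \cite{ms}. Their Gaussian
scheme spends part of the power on a multiple of the state and the rest
on a dirty paper code.

Dikshtein and Shamai \cite[Theorem 2]{ds} combined these ideas to state
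the rate-leakage region of the Gaussian BC. Their argument passes through
two bounds for discrete memoryless channels. The inner bound combines
Marton and Gel'fand--Pinsker coding, and the outer bound uses the
Csisz\'ar sum identity. The only other treatment we know is the vector
extension \cite{dss}, which starts from the same two bounds.

That theorem cannot be proved as it is worded. The codes defined in
\cite{ds} are fixed, and Section~\ref{sec:fixed} gives a counterexample
for such codes. The leakage calculation of \cite{ds}, however, averages
over the other user's random codebook, and no codebook is ever fixed.

Here we prove the theorem for random codes. We obtain the whole region,
under the power constraint on every transmitted block, and with each
receiver's own codebook counted as part of its observation. The proof
works directly on the Gaussian channel. It needs no single-letter bounds,
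joint typicality, sum identity or discretization, and it quotes no coding
theorem. The power allocation is that of \cite{ms,ss,ds}, and the rate
converse is Bergmans's argument. The simplification comes from a dirty
paper code whose input is exactly Gaussian, together with a chain-rule
bound on what its codebook reveals. The discrete memoryless results of
\cite{ds} are neither used nor reproved.

\section{Notations and Problem Formulation}

Logarithms are natural and signals are vectors in $\mathbb{R}^n$. We
write $\Gauss(p)$ for the law of $n$ independent centered Gaussian
variables of variance $p$. The channel is
\begin{equation}
Y_k=X+S_k+Z_k,\qquad k=1,2,
\end{equation}
where $S_k\sim\Gauss(Q_k)$ and $Z_k\sim\Gauss(N_k)$, with $Q_k>0$ and
$0<N_1\le N_2$. The state is $S=(S_1,S_2)$ and the power limit is $P>0$.
The message $M_k$ is uniform on a set of size $\lceil e^{nR_k}\rceil$.

A \emph{random code} consists of
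\begin{itemize}
\item two random codebooks $K_1,K_2$, with values in arbitrary standard
Borel spaces;
\item an encoder that maps $(M_1,M_2,S,K_1,K_2)$ to an input $X$ with
$\|X\|^2\le nP$;
\item two decoders, where decoder $k$ estimates $M_k$ from $(Y_k,K_k)$.
\end{itemize}
All messages, codebooks, states and noises are mutually independent. The
probability that at least one decoder errs is denoted by $P_e$. A
\emph{fixed code} is one in which $K_1$ and $K_2$ are constants.

\begin{definition}
A quadruple $(R_1,R_2,E_1,E_2)$ is achievable if, for every $\epsilon>0$
and all large $n$, some code has $P_e\le\epsilon$ and
\begin{equation}\label{eq:leak}
\tfrac1n I(S;Y_k,K_k)\le E_k+\epsilon,\qquad k=1,2.
\end{equation}
The closure of the set of achievable quadruples is denoted by $\Rr$ for
random codes and by $\Rf$ for fixed codes.
\end{definition}

Thus $\Rf$ is the region defined in \cite{ds}. Let
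$\nu(A|W)=\frac{1}{2\pi e}\exp\bigl(\frac2n h(A|W)\bigr)$ denote
conditional entropy power. We use three standard facts
\cite[Chapter 2]{ek}.
\begin{itemize}
\item \emph{Maximum entropy:} $\nu(A|W)\le\nu(A)\le\frac1n\E\|A\|^2$.
\item \emph{Fano's inequality:} $H(M_k|Y_k,K_k)\le1+P_eH(M_k)$. Hence,
if $W$ includes $K_k$ and is independent of $M_k$, then
\begin{equation}\label{eq:fano}
I(M_k;Y_k|W)\ge nr_k,\qquad
r_k\triangleq\max\{0,(1-P_e)R_k-1/n\}.
\end{equation}
\item \emph{Conditional EPI:} if $(X,W)$ is independent of the noises and
$\E\|X\|^2<\infty$, then
\begin{equation}\label{eq:epi}
\nu(X+Z_2|W)\ge\nu(X+Z_1|W)+N_2-N_1 .
\end{equation}
\end{itemize}

\section{Main Results}

For $\gamma\in[0,1]$ and $\rho_1^2+\rho_2^2\le1$, put
$P'=(1-\rho_1^2-\rho_2^2)P$ and
\begin{equation}\label{eq:corner}
C_1=\frac12\log\frac{\gamma P'+N_1}{N_1},\qquad
C_2=\frac12\log\frac{P'+N_2}{\gamma P'+N_2},\qquad
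L_k=\frac12\log\frac{P+2\rho_k\sqrt{PQ_k}+Q_k+N_k}{P'+N_k}.
\end{equation}
We call $(C_1,C_2,L_1,L_2)$ a \emph{corner point}. Let $\Rs$ be the set
of quadruples that satisfy
\[
0\le R_k\le C_k,\qquad E_k\ge L_k,\qquad k=1,2,
\]
for some $(\gamma,\rho_1,\rho_2)$. It is closed, since the parameters
range over a compact set. This is the region of \cite[Theorem 2]{ds},
where only the extreme value $E_k=L_k$ is displayed.

We state the inner bound first.

\begin{proposition}\label{prop:inner}
Random codes attain all of $\Rs$, that is, $\Rs\subseteq\Rr$.
\end{proposition}

The outer bound holds at every block length.

\begin{proposition}\label{prop:outer}
Every random code, and so every fixed code, satisfies
\[
\bigl(r_1,\;r_2,\;\tfrac1nI(S;Y_1),\;\tfrac1nI(S;Y_2)\bigr)\in\Rs .
\]
\end{proposition}

Section~\ref{sec:outline} explains the ideas, and
Appendices~\ref{app:inner} and~\ref{app:outer} contain the complete
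proofs.

\begin{theorem}\label{thm:main}
The rate-leakage region for random codes is $\Rr=\Rs$. It is unchanged if
the leakage in \eqref{eq:leak} is replaced by $\frac1nI(S;Y_k)$.
\end{theorem}

\begin{IEEEproof}
Combine the two propositions, using that $I(S;Y_k)\le I(S;Y_k,K_k)$, that
$r_k\to R_k$ as $n\to\infty$ and $P_e\to0$, and that $\Rs$ is closed.
\end{IEEEproof}

\section{Proofs Outline}\label{sec:outline}

Both proofs use the same decomposition. Given $\rho_1,\rho_2$, set
$\beta_k=\rho_k\sqrt{P/Q_k}$ and write
\begin{equation}\label{eq:split}
X=X'+\beta_1S_1+\beta_2S_2,\qquad
T_k=S_k+\beta_1S_1+\beta_2S_2,\qquad
Y_k=T_k+X'+Z_k .
\end{equation}
Then $T_k\sim\Gauss(G_k)$ with $G_k=Q_k+2\rho_k\sqrt{PQ_k}+P-P'$, so that
\begin{equation}\label{eq:L}
L_k=\frac12\log\Bigl(1+\frac{G_k}{P'+N_k}\Bigr).
\end{equation}
In words, $L_k$ is the leakage when $X'$ is white Gaussian noise of power
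$P'$, independent of the state.

\subsection{Inner Bound}
We arrange for $X'$ to be exactly such noise. Each message is assigned a
homogeneous Poisson process, and the encoder moves from the scaled
interference toward the nearest point of that process. By translation
invariance the move is independent of the interference. By rotation
invariance it is Gaussian once its length is adjusted. The sum of two
such layers gives $I(S;Y_k)=nL_k$.

It remains to account for the codebook $K_k$. Given the interference,
layer $k$ is a Gaussian channel of capacity $C_k$. The message uses
almost all of this capacity, so the output says almost nothing about
$K_k$. This is the reasoning by which good codes are shown to have nearly
capacity-achieving output laws \cite{sv}.

\subsection{Outer Bound}
For a given code we choose $\beta_1,\beta_2$ by orthogonal projection of
$X$ on the states. Linear estimation of $T_k$ from $Y_k$ then bounds the
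leakage, and Bergmans's argument, conditioned on $S$, bounds the rates.

\section{State-Dependent Gaussian BC with Fixed Codes}\label{sec:fixed}

Proposition~\ref{prop:outer} gives $\Rf\subseteq\Rs$. We now show that
the inclusion can be strict, and bound the loss at the corner points.
Theorem~\ref{thm:main} does not depend on this section.

\begin{theorem}\label{thm:fixed}
(a) Every point of $\Rf$ satisfies
\begin{equation}\label{eq:extra}
Q_1e^{-2E_1}+(N_2-N_1)e^{2R_2}\le P+N_2 .
\end{equation}
This remains true if the encoder may use private randomness.

(b) For every corner point, $(C_1,C_2,L_1+\Delta,L_2)\in\Rf$, where
\[
\Delta=\tfrac12\log(1+P'/N_1)-C_1-C_2 .
\]
\end{theorem}

\begin{IEEEproof}
We prove (a) here and (b) in Appendix~\ref{app:fixed}. Let $W=(M_2,S_2)$.
Decoder 2 uses $Y_2$ alone, so \eqref{eq:fano} gives
$I(M_2;X+Z_2|S_2)\ge nr_2$. With maximum entropy and \eqref{eq:epi},
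\[
P+N_2\ge\nu(X+Z_2|S_2)\ge e^{2r_2}\nu(X+Z_2|W)
\ge e^{2r_2}\bigl(\nu(X+Z_1|W)+N_2-N_1\bigr).
\]
Since $X+Z_1=Y_1-S_1$ and $S_1$ is independent of $S_2$,
\[
h(X+Z_1|W)\ge h(X+Z_1|W,Y_1)=h(S_1|M_2,S_2,Y_1)
\ge h(S_1)-I(S;Y_1)-H(M_2).
\]
Along a sequence of codes achieving $(R_1,R_2,E_1,E_2)$ we therefore have
$\nu(X+Z_1|W)\ge Q_1e^{-2(E_1+R_2)-o(1)}$ and $r_2\to R_2$. This gives
\eqref{eq:extra}, which is preserved under closure.
\end{IEEEproof}

\emph{Counterexample.} Take $P=N_1=1$, $N_2=3$, $Q_1=8$ and any $Q_2>0$.
The corner point with $\gamma=\rho_1=\rho_2=0$ has $e^{2C_2}=4/3$ and
$e^{2L_1}=5$. At this point \eqref{eq:extra} fails, because
\[
\frac85+\frac83=\frac{64}{15}>4 .
\]
Hence \cite[Theorem 2]{ds} is false for fixed codes. So is
\cite[Theorem 1]{dss}, which contains it as the scalar case.

More generally, for $\rho_1=\rho_2=0$ and $R_2=C_2$, the bound
\eqref{eq:extra} reads
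\[
E_1\ge L_1+\Delta-\frac12\log\Bigl(1+\frac{P+N_1}{Q_1}\Bigr).
\]
Here $\Delta$ does not depend on $Q_1$, and it is positive whenever
$N_1<N_2$ and $\gamma<1$. Each such corner point thus lies outside $\Rf$
for large $Q_1$, and its penalty $\Delta$ is sharp as $Q_1\to\infty$.

The step of \cite[Appendix A]{ds} that fails for fixed codes is, in the
notation used there,
$H(Y_1^n|W^n,U^n,S^n)=nH(Y_1|W,U,S)$. It treats the codeword of user 2 as
memoryless noise. Given the state and a fixed codebook, that codeword
takes only about $e^{nR_2}$ values, too few to imitate noise at the
stronger receiver. For channels without state, this behavior of good
codes is well known \cite{bs,bsps}.

\section{Conclusions}

For random codes, the region of \cite{ds} follows from one Poisson coding
lemma, the chain rule and three standard inequalities. For fixed codes it
remains an outer bound but is not always attained, and at its corner
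points only the leakage to the stronger receiver needs correction. We
have not determined $\Rf$ in general.

\appendices

\section{Proof of Proposition \ref{prop:inner}}\label{app:inner}

The following lemma is a version of the scheme of \cite{esz}, with
Poisson processes as in \cite{ab} in place of dithered lattice cosets.

\begin{lemma}\label{lem:dpc}
Let $p,N>0$ and $0\le R<\frac12\log(1+p/N)$. For each $n$ there are a
random codebook $K$, an encoder $f$ and a decoder such that, for each of
$\lceil e^{nR}\rceil$ messages $m$ and each $a\in\mathbb{R}^n$:
\begin{enumerate}
\item[(i)] $X=f(K,m,a)$ has law $\Gauss(p)$;
\item[(ii)] if $D\sim\Gauss(N)$ is independent of $K$, the decoder
recovers $m$ from $K$ and $Y=X+a+D$ with an error probability that tends
to zero as $n\to\infty$, uniformly in $(m,a)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\alpha=p/(p+N)$. Since $p/(\alpha N)=1+p/N$, we can fix
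$\theta>\alpha N$ with $R<\frac12\log(p/\theta)$.

\emph{Codebook generation.} For each $m$, draw an independent homogeneous
Poisson process $\Pi_m$ in $\mathbb{R}^n$, with one point on average in a
ball of radius $\sqrt{np}$. Independently, let $\xi$ be the norm of a
$\Gauss(p)$ vector. Put $K=((\Pi_m)_m,\xi)$.

\emph{Encoding.} Let $V$ be the point of $\Pi_m-\alpha a$ nearest to the
origin, and send $X=\xi V/\|V\|$. (Null events, such as ties, are settled
by a fixed rule.) The law of $\Pi_m-\alpha a$ is rotation invariant and
does not depend on $(m,a)$. So $V/\|V\|$ is uniform on the sphere and
independent of $\xi$, which proves (i). Moreover,
$\Prob\{\|V\|>t\sqrt{np}\}=\exp(-t^n)$. Hence $\|V\|/\sqrt n$, like
$\xi/\sqrt n$, tends to $\sqrt p$ in probability, and
$\|X-V\|/\sqrt n\to0$ in probability.

\emph{Decoding.} Output $m'$ if $\Pi_{m'}$ is the only process that meets
the ball of radius $\sqrt{n\theta}$ around $\alpha Y$.

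\emph{Probability of error.} The point $V+\alpha a$ belongs to $\Pi_m$,
and
\[
\alpha Y-(V+\alpha a)=\bigl[\alpha D-(1-\alpha)X\bigr]+(X-V).
\]
The bracket has law $\Gauss(\alpha^2N+(1-\alpha)^2p)=\Gauss(\alpha N)$.
So this point lies in the decoding ball with a probability that tends to
one and does not depend on $(m,a)$. Every other $\Pi_{m'}$ is independent
of $Y$, and meets the ball with probability at most $(\theta/p)^{n/2}$.
Since $e^{nR}(\theta/p)^{n/2}\to0$, the union bound gives (ii).
\end{IEEEproof}

We design the broadcast code for power $P$, but allow it a power limit
$\bar P>P$. We also assume $P'>0$ and $0<\gamma<1$. Nothing is lost,
because $\Rr$ is closed and \eqref{eq:corner} is continuous in
$(P,\gamma,\rho_1,\rho_2)$: the design power can increase to the true
limit. Let $R_k=C_k-\delta$ for a small $\delta>0$.

\paragraph{The code}
Let $f_1$ be given by Lemma~\ref{lem:dpc} with
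$(p,N,R)=(\gamma P',N_1,R_1)$, and $f_2$ with
$(p,N,R)=((1-\gamma)P',\gamma P'+N_2,R_2)$, using independent codebooks.
The encoder computes, in this order,
\[
A_2=T_2,\qquad X_2=f_2(K_2,M_2,A_2),\qquad
A_1=T_1+X_2,\qquad X_1=f_1(K_1,M_1,A_1),
\]
and takes $X'=X_1+X_2$ in \eqref{eq:split}. For the moment we ignore the
power limit. The outputs are
\[
Y_k=X_k+A_k+D_k,\qquad D_1=Z_1,\qquad D_2=X_1+Z_2 .
\]
By (i), the law of $X_k$ does not depend on the message and interference
given to $f_k$. Hence $X_2$ is independent of $(S,Z_1,Z_2)$, and $X_1$ is
independent of $(S,M_2,K_2,X_2,Z_1,Z_2)$. This has two consequences.

First, $X'\sim\Gauss(P')$ is independent of $(S,Z_1,Z_2)$. Thus
$X\sim\Gauss(P)$ and, by \eqref{eq:L},
\begin{equation}\label{eq:exact}
I(S;Y_k)=nL_k .
\end{equation}
Second, $D_2\sim\Gauss(\gamma P'+N_2)$, and for each $k$
\begin{equation}\label{eq:indep}
K_k,\quad M_k,\quad (S,A_k),\quad D_k\quad\text{are mutually independent.}
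\end{equation}
So (ii) applies to both layers, and $P_e\to0$.

\paragraph{Leakage}
By \eqref{eq:indep}, the chain rule and \eqref{eq:fano},
\begin{align*}
I(S;K_k|Y_k)&\le I(K_k;S,A_k,Y_k)=I(K_k;Y_k|S,A_k)\\
&=I(K_k,M_k;Y_k|S,A_k)-I(M_k;Y_k|K_k,S,A_k)\\
&\le h(X_k+D_k)-h(D_k)-nr_k=n(C_k-r_k).
\end{align*}
Adding \eqref{eq:exact} gives $I(S;Y_k,K_k)\le n(L_k+\delta)+o(n)$.

\paragraph{Power limit}
Let $B$ be the indicator of $\|X\|^2>n\bar P$, and send $0$ instead of
$X$ when $B=1$. Since $\Prob\{B=1\}\to0$, we still have $P_e\to0$. Let
$\tilde Y_k$ be the new output, let $Z'$ be a fresh copy of $Z_k$, and
put $Y'=BS_k+Z'$. The noise is independent of everything at the encoder,
so $\tilde Y_k$ has the same joint law with $(S,K_k)$ as $(1-B)Y_k+BY'$.
Therefore
\begin{align*}
I(S;\tilde Y_k,K_k)-I(S;Y_k,K_k)&\le I(S;B,Y'|Y_k,K_k)
\le H(B)+h(Y')-h(Z')\\
&\le\log2+\frac n2\log\Bigl(1+\frac{\E[B\|S_k\|^2]}{nN_k}\Bigr).
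\end{align*}
This is $o(n)$, because
$\E[B\|S_k\|^2]\le nQ_k\sqrt{3\,\Prob\{B=1\}}$ by the Cauchy--Schwarz
inequality.

\paragraph{Lower rates}
To send a message $M_k'$ from a smaller set, append to $K_k$ an
independent uniform shift $J_k$, and encode $M_k=M_k'+J_k$ modulo
$\lceil e^{nR_k}\rceil$. Then $M_k$ is uniform, $M_k'$ is independent of
$(S,\tilde Y_k,K_k,M_k)$, and $J_k=M_k-M_k'$. So the leakage grows by
\[
I(S;J_k|\tilde Y_k,K_k)\le I(S;M_k|\tilde Y_k,K_k)
\le H(M_k|\tilde Y_k,K_k)=o(n).
\]
Letting $\delta\to0$ proves the proposition.

\section{Proof of Proposition \ref{prop:outer}}\label{app:outer}

Given a code, let $\rho_k=\E\langle X,S_k\rangle/(n\sqrt{PQ_k})$ and
define $X'$ by \eqref{eq:split}. Then $\E\langle X',S_k\rangle=0$ for
both $k$, and
\[
\E\|X'\|^2=\E\|X\|^2-n(\rho_1^2+\rho_2^2)P\le nP' .
\]
In particular $\rho_1^2+\rho_2^2\le1$.

\subsection{Leakage Lower Bound}
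If $G_k=0$, then $L_k=0$ and there is nothing to prove. Otherwise put
$c=G_k/(G_k+P'+N_k)$. By orthogonality,
\[
\tfrac1n\E\|T_k-cY_k\|^2\le(1-c)^2G_k+c^2(P'+N_k)=G_ke^{-2L_k}.
\]
Since $T_k\sim\Gauss(G_k)$ is a function of $S$, maximum entropy gives
\[
I(S;Y_k)\ge I(T_k;Y_k)\ge h(T_k)-h(T_k-cY_k)\ge nL_k .
\]

\subsection{Rate Upper Bound}
Let $K=(K_1,K_2)$ and $W=(M_2,S,K)$. By \eqref{eq:fano},
\[
\nu(Y_1|W)\ge N_1e^{2r_1},\qquad
\nu(Y_2|S,K)\ge e^{2r_2}\nu(Y_2|W).
\]
Also $\nu(Y_k|W)=\nu(X+Z_k|W)$, and
$\nu(Y_2|S,K)\le\nu(X'+Z_2)\le P'+N_2$. So \eqref{eq:epi} yields
\begin{equation}\label{eq:chain}
P'+N_2\ge\nu(Y_2|S,K)\ge e^{2r_2}\bigl(N_1e^{2r_1}+N_2-N_1\bigr).
\end{equation}
As $r_1,r_2\ge0$, this forces $N_1e^{2r_1}=\gamma P'+N_1$ for some
$\gamma\in[0,1]$. For that $\gamma$ we have $r_1=C_1$, and
\eqref{eq:chain} gives $r_2\le C_2$. This proves the proposition.

\section{Proof of Theorem \ref{thm:fixed}(b)}\label{app:fixed}

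Make the same reductions as in Appendix~\ref{app:inner}, and take the
power-limited code built there at rates $R_k=C_k-\delta$. Put
$\sigma_k^2=G_k+P'+N_k$. The variable $\frac1n\|\tilde Y_k\|^2$ tends to
$\sigma_k^2$ in probability and has a bounded second moment, so it
converges in $L^1$. Thus
\[
P_e+\sum_{k=1}^2\E\Bigl|\tfrac1n\|\tilde Y_k\|^2-\sigma_k^2\Bigr|\to0 .
\]
For each $n$, fix a value of $(K_1,K_2)$ given which this sum is at most
its average. The resulting fixed codes, whose outputs we call $Y_k$, have
$P_e\to0$ and $\nu(Y_k)\le\sigma_k^2+o(1)$.

Since $N_1\le N_2$, data processing gives
$I(M_2;Y_1|S)\ge I(M_2;Y_2|S)\ge nr_2$. Adding
$I(M_1;Y_1|M_2,S)\ge nr_1$, and recalling \eqref{eq:chain}, we get
\[
\nu(Y_1|S)\ge N_1e^{2(r_1+r_2)},\qquad
\nu(Y_2|S)\ge e^{2r_2}\bigl(N_1e^{2r_1}+N_2-N_1\bigr).
\]
As $n\to\infty$ and then $\delta\to0$, the right-hand sides tend to
$(P'+N_1)e^{-2\Delta}$ and $P'+N_2$. Finally,
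$\frac1nI(S;Y_k)=\frac12\log\bigl(\nu(Y_k)/\nu(Y_k|S)\bigr)$, so in the
limit the leakages are at most $L_1+\Delta$ and $L_2$.

\end{document}
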